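# Isoperimetry Does Not Lift the Curse of Dimensionality in Outlier-Robust Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk of outlier-robust Wasserstein distributionally robust optimization (DRO) is bounded by a corruption term plus a sampling term of order $\sqrt d\,n^{-1/d}$. A Poincaré inequality for the clean distribution makes the corruption term dimension-free. We prove that it does almost nothing for the sampling term. With up to $e^{d/\log d}$ clean samples, the minimax $\mathsf W_1$ error over distributions with Poincaré constant one is $\sqrt d$, up to a factor $\sqrt{\log\log n}$. This is the error achieved by a single sample, and error $d^{0.49}$ requires $e^{\Omega(d)}$ samples. We deduce a limitation of DRO itself. Under $\varepsilon$-contamination, every method whose ambiguity set is chosen independently of the loss suffers excess risk $\Omega(\varepsilon\sqrt{d/\log\log n})$ on problems where a trimmed mean achieves $O(\varepsilon\log\frac1\varepsilon)$. A clipping procedure nearly matches this lower bound. Both results come from one construction: a random trigonometric image of a flat torus, which has a large spectral gap, is far from Gaussian, and yields samples indistinguishable from Gaussian noise.

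## 1 Introduction

Distributionally robust optimization splits a decision problem into two steps. The data are first summarized by an ambiguity set $\mathcal A$ of plausible distributions. Given a family $\mathcal L$ of losses, the learner then solves

$$\inf_{\ell\in\mathcal L}\ \sup_{\nu\in\mathcal A}\ \mathbb E_\nu[\ell]. \tag{1}$$

Nietert, Goldfeld, and Shafiee [1] designed $\mathcal A$ for data subject to a Wasserstein perturbation of size $\rho$ and an $\varepsilon$-fraction of outliers. They intersect an outlier-robust Wasserstein ball with a family $\mathcal G$ of clean distributions. For Lipschitz losses, their population excess risk is of order $\rho$ plus the Wasserstein resilience of $\mathcal G$. If the members of $\mathcal G$ satisfy a Poincaré inequality, this is $\rho+\varepsilon\log\frac1\varepsilon$ in every dimension.

With $n$ samples, however, the radius grows by $\sqrt d\,n^{-1/d}$, and the guarantee is vacuous until $n$ is exponential in $d$. The authors of [1] avoid this term for a family of smooth regression losses under a $T_2$ transportation inequality, and pose small-radius guarantees as a direction for further work. This raises a basic question. Does the concentration of measure that makes outliers harmless in the population limit also help with finitely many samples? We show that, for general Lipschitz losses, it does not.

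### 1.1 Contributions

Our main theorem constructs a random distribution on $\mathbb R^d$ that has Poincaré constant at most one and is spread over distances of order nearly $\sqrt d$. Exponentially many of its samples are jointly close to i.i.d. Gaussian vectors. Moreover, no algorithm given those samples can find a new point near its support.

The first consequence is a minimax lower bound for estimation and decision-making. The three families below all have dimension-free resilience, but their $\mathsf W_1$ risks at $n=e^{d/\log d}$ are very different.

| Clean family | Minimax $\mathsf W_1$ risk |
|---|---|
| 1-Lipschitz images of a Gaussian | $O(\log d)$ |
| $T_2$ inequality | $\Omega\big((d/\log d)^{1/4}\big)$ |
| Poincaré inequality | between $\Omega\big(\sqrt{d/\log d}\big)$ and $O(\sqrt d)$ |

The second consequence concerns finite loss families, for which generalization is easy. When outliers are present, every loss-independent choice of $\mathcal A$ in (1) is suboptimal by a factor of nearly $\sqrt d$. This includes every method that first cleans the data and then runs empirical risk minimization or Wasserstein DRO. The obstruction is statistical, and it disappears in the population limit.

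### 1.2 Related Work

**Distributionally robust optimization.** Loss-independent ambiguity sets are optimal in a large-deviations sense as $n\to\infty$ [2], and they attain optimal population risk under bounded covariance [1]. Gao [3] obtains small radii for clean data under transportation inequalities and complexity bounds on the losses. Ambiguity sets targeted to the task appear in [4]. Our results show that such targeting can be necessary.

**Robust statistics.** Wasserstein resilience was studied in [5], building on [6, 7]. Filters that serve all $k$-dimensional Lipschitz losses at once were developed in [8, 9], with outlier terms proportional to $\sqrt k$. We show that this factor essentially persists under isoperimetry, even though the population risk no longer contains it.

**Estimation in Wasserstein distance.** Minimax rates are known for unconstrained distributions and for smooth densities [10, 11]. Log-concave estimation in Hellinger distance needs exponentially many samples [12]. Bounded perturbations of a density cannot give our result, because two Poincaré measures with constant overlap are $O(1)$-close in $\mathsf W_1$. Chen et al. [13] construct generators that are far from their target in Wasserstein distance but are *computationally* indistinguishable from it, under cryptographic assumptions. We are not aware of an earlier lower bound close to $\sqrt d$ at exponential sample sizes under a dimension-free Poincaré inequality.

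**Sources of the construction.** Khot and Naor [14] used quotients by codes and lattices to eliminate low frequencies, in order to prove non-embeddability theorems. We combine that device with random Fourier features [15]. The observation that we exploit is that such a quotient can keep exponentially many frequencies within a constant factor of its lowest one.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(z,r)$ for a closed ball. We set $[x]_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize.

**Classical and outlier-robust Wasserstein distances.** Let $\mathsf W_p$ denote the $p$-Wasserstein distance. Following [1], set

$$\mathsf W_1^\varepsilon(\mu,\nu)=\inf\{\mathsf W_1(\mu',\nu):\|\mu'-\mu\|_{\rm TV}\le\varepsilon\}.$$

This quantity is symmetric in $\mu$ and $\nu$ [1, Lemma 1].

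**Clean families.** The Poincaré constant $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu(f)\le C\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth Lipschitz $f$. With $\mathsf H$ denoting relative entropy, define

$$\begin{aligned}
\mathcal G_{\rm PI}&=\{\mu: C_P(\mu)\le1\},\\
\mathcal G_{T_2}&=\{\mu:\mathsf W_2(\nu,\mu)^2\le2\mathsf H(\nu\|\mu)\text{ for all }\nu\},\\
\mathcal G_{\rm Lip}&=\{T_\#\mathcal N(0,I_d):T:\mathbb R^d\to\mathbb R^d\text{ is 1-Lipschitz}\}.
\end{aligned}$$

These families are nested: $\mathcal G_{\rm Lip}\subseteq\mathcal G_{T_2}\subseteq\mathcal G_{\rm PI}$ [16]. Their members have covariance at most $I_d$, and members of $\mathcal G_{\rm Lip}$ also satisfy the Gaussian log-Sobolev inequality. By the recent resolution of the Kannan–Lovász–Simonovits conjecture (see [17]), $\mathcal G_{\rm PI}$ contains every isotropic log-concave measure after a universal rescaling. We do not use this last fact.

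**Robust statistics.** The resilience $\tau_1(\mathcal G,\varepsilon)$ is the supremum of $\mathsf W_1(\mu',\mu)$ over $\mu\in\mathcal G$ and probability measures $\mu'\le\mu/(1-\varepsilon)$. For $\varepsilon\le1/2$, we have $\tau_1(\mathcal G_{\rm PI},\varepsilon)\lesssim\varepsilon\log\frac1\varepsilon$ (Appendix A). Hence [1, Theorem 1] gives population excess risk $O(\rho+\varepsilon\log\frac1\varepsilon)$ for 1-Lipschitz losses over each of the three families.

## 3 Outlier-Robust DRO under Isoperimetry

We work in the finite-sample model of [1].

**Setting A:** Fix $\rho\ge0$, $\varepsilon\in[0,1/4]$, a clean family $\mathcal G$, and a family $\mathcal L$ of 1-Lipschitz losses on $\mathbb R^d$.

1. Nature draws $Z_1,\dots,Z_n$ i.i.d. from an unknown $\mu\in\mathcal G$, with empirical measure $\hat\mu_n$.
2. The learner sees $\tilde Z_1,\dots,\tilde Z_n$, whose empirical measure satisfies $\mathsf W_1^\varepsilon(\tilde\mu_n,\hat\mu_n)\le\rho$.
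3. The learner picks $\hat\ell\in\mathcal L$ and incurs excess risk $\mathbb E_\mu[\hat\ell]-\inf_{\ell\in\mathcal L}\mathbb E_\mu[\ell]$.

A *DRO rule* maps the observed data to a nonempty set $\mathcal A$ of probability measures and returns a minimizer of (1). The map may be randomized, and it may depend on $n,d,\varepsilon,\rho,\mathcal G$, but not on $\mathcal L$. We require measurability in the usual sense that countably many measurable selections are weakly dense in $\mathcal A$. The set $\mathcal A$ need not contain $\mu$, and it may be a singleton.

Throughout, $d$ exceeds an absolute constant and $d\le n\le e^{d/200}$. Put

$$t=\frac{\log n}{\log d},\qquad \lambda=\log(2t)\cdot d^{\,100(\log n)/d},\qquad \eta=10^{-5},$$

and define

$$r(\mathcal G_{\rm PI})=\sqrt{d/\lambda},\qquad r(\mathcal G_{T_2})=(d/\lambda)^{1/4},\qquad r(\mathcal G_{\rm Lip})=\sqrt{\frac{d}{t\log(2t)}}.$$

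In Theorems 1–3, $\mathcal G$ is any one of these families, with $t\le\sqrt d$ required for $\mathcal G_{\rm Lip}$. When $n\le e^{d/\log d}$, we have $\lambda\asymp\log(2t)\lesssim\log\log n$.

### 3.1 The Hard Distributions

**Theorem 1 (Concentrated measures that imitate a Gaussian).** *There are a number $R\asymp r(\mathcal G)$ with $R\le\sqrt d$ and a random measure $\mu\in\mathcal G$, with compact support $M$, for which the following holds. Let $\gamma_R=\mathcal N(0,\frac{R^2}{d}I_d)$. Fix $0\le n'\le n$, and draw $Z_1,\dots,Z_{n'}$ i.i.d. from $\mu$.*

*(a) The joint law of the sample, averaged over $\mu$, is within total variation $n^{-2}$ of $\gamma_R^{\otimes n'}$.*

*(b) Every point $Y$ computed from the sample and independent randomness satisfies*

$$\mathbb P\big(\operatorname{dist}(Y,M)\le\eta R\ \text{ and }\ \|Y-Z_i\|>R/10\text{ for all }i\le n'\big)\le n^{-2}.$$

By (b), any generative model trained on this sample must either nearly repeat a training point or output a point far from the support.

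The proof in Appendix B starts from a torus of dimension $m$, and we sketch it for $m\asymp d/\log d$. We take a quotient by one translation, chosen to remove every frequency shorter than $c\sqrt m$ while keeping $e^{\Omega(m)}$ frequencies of length $O(\sqrt m)$. We then map the quotient into $\mathbb R^d$ by a Gaussian trigonometric polynomial. The missing low frequencies give the spectral gap, and the many remaining ones make the samples nearly independent. The image stays thin because the torus has metric entropy only $O(m\log m)$.

### 3.2 Statistical Limits

**Theorem 2 (Curse of dimensionality).** *Consider Setting A with $\rho=\varepsilon=0$.*

1. *For every estimator $\hat\mu$, some $\mu\in\mathcal G$ gives $\mathsf W_1(\hat\mu,\mu)\gtrsim r(\mathcal G)$ with probability at least $1-6/n$.*
2. *There is a family $\mathcal L$ such that every decision rule, even one designed for $\mathcal L$, has excess risk $\gtrsim r(\mathcal G)$ with probability at least $0.49$ for some $\mu\in\mathcal G$.*
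3. *Suppose that a DRO rule satisfies $\mathbb P(\mu\in\mathcal A)\ge0.99$ for all $\mu\in\mathcal G$. Then its excess risk is $\gtrsim r(\mathcal G)$ with probability at least $0.98$, for some $\mu\in\mathcal G$ and some family of two losses.*

The estimator $\delta_{Z_1}$ has expected error at most $\sqrt{2d}$. Over $\mathcal G_{\rm PI}$, the minimax $\mathsf W_1$ risk therefore satisfies

$$\sqrt{\frac{d}{\log\log n}}\ \lesssim\ \inf_{\hat\mu}\sup_{\mu\in\mathcal G_{\rm PI}}\mathbb E\,\mathsf W_1(\hat\mu,\mu)\ \lesssim\ \sqrt d\qquad\text{for }d\le n\le e^{d/\log d}.$$

For $n$ polynomial in $d$ the risk is of order exactly $\sqrt d$. At $n=e^{d/10^4}$ it still exceeds $d^{0.49}$.

The most familiar concentrated measures behave quite differently.

**Proposition 1 (Lipschitz images are learnable).** *With $\rho=\varepsilon=0$, some estimator achieves $\mathsf W_1(\hat\mu,\mu)\lesssim\sqrt{d/t}$ with probability at least $0.99$, for every $\mu\in\mathcal G_{\rm Lip}$.*

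Thus Theorem 2 is sharp for $\mathcal G_{\rm Lip}$ up to a factor $\sqrt{\log(2t)}$. For fixed small $\delta$ and large $d$, error $\delta\sqrt d$ takes $d^{\tilde\Theta(1/\delta^2)}$ samples over $\mathcal G_{\rm Lip}$, but at least $d^{\exp(\Omega(1/\delta^2))}$ samples over $\mathcal G_{\rm PI}$.

### 3.3 Excess Risk Bounds

With clean data and a small loss family, one can escape Theorem 2 by giving up coverage and taking $\mathcal A=\{\hat\mu_n\}$. Outliers close this route.

**Theorem 3 (Lower bound for all DRO rules).** *Consider Setting A with $\rho=0$, $\varepsilon>0$, and $n\ge d/\varepsilon^4$. For every DRO rule there are $\mu\in\mathcal G$ and a finite family $\mathcal L$, with $\log|\mathcal L|\lesssim d/\varepsilon^2$, such that*

$$\mathbb E_\mu[\hat\ell]-\min_{\ell\in\mathcal L}\mathbb E_\mu[\ell]\ \gtrsim\ \varepsilon\, r(\mathcal G)$$

*with probability at least $0.99$. The family is fixed before sampling, and the adversary only replaces $\lfloor\varepsilon n\rfloor$ randomly chosen points by independent Gaussian noise.*

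We compare this with two standard procedures. Write $\Delta=\sqrt{\log(2|\mathcal L|)/n}+\log(2|\mathcal L|)/n$.

**Proposition 2 (Upper bounds).** *Consider Setting A with $\mathcal G=\mathcal G_{\rm PI}$, $\varepsilon>0$, and finite $\mathcal L$. Each of the following holds with probability at least $0.99$.*

1. *Minimizing the $\varepsilon$-trimmed mean of the observed losses gives excess risk $\lesssim\rho+\varepsilon\log\frac1\varepsilon+\Delta$.*
2. *A DRO rule that clips the data to a ball gives excess risk $\lesssim\rho+\varepsilon\sqrt d+\varepsilon\log\frac1\varepsilon+\Delta$.*

On the instances of Theorem 3 we have $\Delta\lesssim\varepsilon$, so trimming achieves $O(\varepsilon\log\frac1\varepsilon)$. For $n\le e^{d/\log d}$, every DRO rule loses $\Omega(\varepsilon\sqrt{d/\log\log n})$ on some such instance. Hence the dimension dependence of clipping is optimal among DRO rules, up to a factor $\sqrt{\log\log n}$.

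**Remark 1 (Why the loss helps).** A loss family that contains a good model carries information about which points are outliers. In our construction, the sample alone reveals essentially none of this information. The loss family must be chosen after the DRO rule, since otherwise $\mathcal A$ could be tailored to it.

## 4 Low-Dimensional Features

The risk bounds of [1, 8] improve from $\sqrt d$ to $\sqrt k$ when the losses depend on $k$ linear features. Isoperimetry does not remove the remaining factor.

**Corollary 1 (Lower bound).** *Let $k\le d$ exceed an absolute constant, and suppose that $k/\varepsilon^4\le n\le e^{k/\log k}$. For every DRO rule on $\mathbb R^d$, there are $\mu\in\mathcal G_{\rm PI}$ and a family of losses depending on $k$ coordinates, with $\log|\mathcal L|\lesssim k/\varepsilon^2$, on which the excess risk is $\gtrsim\varepsilon\sqrt{k/\log\log n}$ with probability at least $0.99$.*

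## 5 Concluding Remarks

Wasserstein resilience controls outlier-robust DRO in the population limit, but it does not control its sample complexity. For general Lipschitz losses, dimension-free robustness at subexponential sample sizes requires using the loss when deciding which points to trust.

Several questions remain open. We do not know whether the factor $\sqrt{\log\log n}$ can be removed. We also do not know whether all log-Sobolev measures are as easy to learn as $\mathcal G_{\rm Lip}$, or whether the $T_2$ bound is tight. Finally, our hard losses are nonconvex and need not have short descriptions. The results therefore leave room for small-radius guarantees for structured losses, including those conjectured in [1, Appendix E].

## A Preliminary Results on Concentration

**Gaussian estimates.** Let $\zeta\sim\mathcal N(0,I_d)$, and let $G_0$ be a $d\times m$ standard Gaussian matrix. For $u>0$ and $y\in\mathbb R^d$,

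$$\mathbb P(\|\zeta\|>\sqrt d+u)\le e^{-u^2/2},\qquad \mathbb P(\|G_0\|>\sqrt d+\sqrt m+u)\le e^{-u^2/2}, \tag{2}$$

$$\mathbb P(\|\zeta-y\|\le u\sqrt d)\le(\sqrt e\,u)^d. \tag{3}$$

The bounds in (2) are standard. To obtain (3), multiply the maximal density by the volume of the ball.

**Poincaré measures.** There is an absolute constant $C_0$ such that $\mathbb E_\mu e^{|f-\mathbb E_\mu f|/C_0}\le2$ for all $\mu\in\mathcal G_{\rm PI}$ and all 1-Lipschitz $f$ [18]. With $A=C_0\log\frac1\varepsilon$, integrating the tail gives

$$\mathbb E_\mu\big[|f-\mathbb E_\mu f|-A\big]_+\le2C_0\varepsilon. \tag{4}$$

Let $\mathcal F$ be a finite family of 1-Lipschitz functions. Bernstein's concentration inequality and a union bound give, with probability at least $0.997$,

$$\max_{f\in\mathcal F}|\mathbb E_{\hat\mu_n}f-\mathbb E_\mu f|\lesssim\sqrt{\frac{\log(2|\mathcal F|)}n}+\frac{\log(2|\mathcal F|)}n. \tag{5}$$

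If $\alpha'\le\alpha/(1-u)$ are probability measures, then $\alpha-(1-u)\alpha'$ is a measure of mass $u$ dominated by $\alpha$. Hence every $\alpha$-integrable $\varphi$ satisfies

$$(1-u)\,|\mathbb E_{\alpha'}\varphi|\le|\mathbb E_\alpha\varphi|+uA+\mathbb E_\alpha[|\varphi|-A]_+. \tag{6}$$

Together with Kantorovich duality, (4) and (6) prove the resilience bound in Section 2.

**Lemma 1 (From Poincaré to $T_2$).** *Suppose that $C_P(\mu)\le C$ and that the support of $\mu$ has diameter at most $D$. Then $\mathsf W_2(\nu,\mu)^2\lesssim(C+D\sqrt C)\,\mathsf H(\nu\|\mu)$ for all $\nu$.*

*Proof.* By [19, Section 5], the optimal transport cost between $\nu$ and $\mu$ for the cost function $\min\{\|x-y\|^2/C,\|x-y\|/\sqrt C\}$ is $O(\mathsf H(\nu\|\mu))$. That result concerns absolutely continuous $\mu$. It extends to general $\mu$ by convolving both measures with $\mathcal N(0,uI_d)$ and letting $u\to0$, since convolution raises $C_P$ by at most $u$ and does not increase $\mathsf H$.

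If $\mathsf H(\nu\|\mu)<\infty$, then $\nu$ is carried by the support of $\mu$. On that set, $\|x-y\|^2$ is at most $C+D\sqrt C$ times the cost function. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Step 1: Parameters.** We choose positive integers $m,s,q$ and set $w=10s$.

- If $t\le\sqrt d$, take $q=1$, $s=\lceil50t\rceil$, and $m=\lfloor d/\log(10^7s)\rfloor$. For large $d$ we have $m/s\ge d^{1/3}$.
- If $t>\sqrt d$, take $m=\lfloor d/\log(10^7d^2)\rfloor$, $s=\lfloor m/10\rfloor$, and $q=\lceil n^{2/s}\rceil$. For large $d$ we have $s\ge d/(25\log d)$, so $q\le2d^{50(\log n)/d}\le d$.

In both cases $d/m\lesssim\log(2t)$, and

$$w\le m,\qquad m\log(10^7qs)\le d,\qquad q^{10s}(m/s)^s\ge n^{16},\qquad q^2d/m\lesssim\lambda\le d. \tag{7}$$

**Step 2: The frequencies.** By Bertrand's postulate, there is a prime $Q$ between $4(9m/s)^s$ and $8(9m/s)^s$. It satisfies $Q\ge4\cdot90^s>\max\{2q^2,s\}$. For $a\in\mathbb Z^m$, define the lattice

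$$\Lambda=\{\xi\in\mathbb Z^m:\langle a,\xi\rangle\equiv0\pmod Q\}.$$

**Lemma 2.** *For some $a$, every nonzero $\xi\in\Lambda$ has $\|\xi\|^2>s$, and there is a finite symmetric set $\Xi\subset\Lambda$ with*

$$N:=|\Xi|\ge n^{13},\qquad \max_{\xi\in\Xi}\|\xi\|_1\le qw,\qquad \frac1N\sum_{\xi\in\Xi}\xi\xi^\top\preceq\frac{4q^2w}{m}I_m.$$

*Proof.* Draw $a$ uniformly modulo $Q$. An integer vector with $\|\xi\|^2\le s$ has $\|\xi\|_1\le s$, so there are at most $\binom{2m+s}{s}\le(9m/s)^s$ such vectors. Each nonzero one lies in $\Lambda$ with probability $1/Q$. The first assertion therefore fails with probability at most $1/4$.

Let $\Omega$ consist of the vectors with exactly $w$ nonzero entries, each in $\{\pm1,\dots,\pm q\}$. Put $\Xi=\Omega\cap\Lambda$ and $u=m/w\ge1$. Since $|\Omega|=(2q)^w\binom mw\ge(2qu)^w$,

$$N_0:=\mathbb E|\Xi|=\frac{|\Omega|}{Q}\ge\frac{q^{10s}}8\left(\frac{(2u)^{10}}{90u}\right)^s\ge\frac{q^{10s}(m/s)^s}{8}\ge2n^{13}.$$

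For $\xi,\xi'\in\Omega$, the events $\{\xi\in\Lambda\}$ and $\{\xi'\in\Lambda\}$ are independent unless the two vectors are proportional modulo $Q$. Their $2\times2$ minors have magnitude at most $2q^2<Q$, so this happens only if they are proportional over $\mathbb R$. Each $\xi$ has at most $2q$ such partners in $\Omega$.

Let $S=\sum_{\xi\in\Xi}\xi\xi^\top$. Using $\|\xi\|^2\le q^2w$, we obtain

$$\operatorname{Var}|\Xi|\le2qN_0,\qquad \mathbb E\|S-\mathbb ES\|_F^2\le2qN_0(q^2w)^2.$$

The set $\Omega$ is invariant under sign changes and permutations, so $\mathbb ES\preceq N_0(q^2w/m)I_m$. By Chebyshev's inequality, the bounds $|\Xi|\ge N_0/2$ and $\|S-\mathbb ES\|_F\le N_0q^2w/m$ both hold outside an event of probability $(8q+2qm^2)/N_0<1/4$. All the assertions thus hold together with positive probability. ∎

**Step 3: The random map.** Fix $a$ and $\Xi$ as in Lemma 2, and let $X$ be uniform on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$. Define the unit vectors

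$$\Phi(x)=N^{-1/2}\big(\cos\langle\xi,x\rangle,\ \sin\langle\xi,x\rangle\big)_{\xi\in\Xi},\qquad \Psi(x)=\Phi(x)\otimes\Phi(x).$$

Since $\Xi$ is symmetric, $K(x,y):=\langle\Phi(x),\Phi(y)\rangle=N^{-1}\sum_{\xi\in\Xi}e^{\mathrm i\langle\xi,x-y\rangle}$. Parseval's identity and Lemma 2 give

$$\mathbb E\,K(x,X)^2=\frac1N,\qquad \|D\Psi(x)\|\le2\|D\Phi(x)\|\le4q\sqrt{w/m}. \tag{8}$$

Let $G$ be a $d\times(2N)^2$ standard Gaussian matrix, and set $g(x)=G\Psi(x)$. Let $\mu_G$ be the law of $g(X)$ given $G$. Its support is $g(\mathbb T)$.

Let $\Gamma\subset\mathbb T$ be the regular grid with $\lceil\pi qw/\eta\rceil$ points in each coordinate. By (7), $|\Gamma|\le e^d$. Every $x\in\mathbb T$ is within $\ell_\infty$-distance $\eta/(qw)$ of some $x'\in\Gamma$.

Both $g$ and $Dg$ are trigonometric polynomials whose frequencies have $\ell_1$-norm at most $2qw$. On the line $u\mapsto x+u(x'-x)$, their frequencies therefore have magnitude at most $2\eta$. Bernstein's derivative inequality states that $\|\varphi'\|_\infty\le\omega\|\varphi\|_\infty$ for a trigonometric sum $\varphi$ on $\mathbb R$ with frequencies in $[-\omega,\omega]$. Applying it to linear functionals of $F\in\{g,Dg\}$ yields

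$$\|F(x)-F(x')\|\le2\eta\sup_{\mathbb T}\|F\|,\qquad\text{and hence}\qquad\sup_{\mathbb T}\|F\|\le2\max_\Gamma\|F\|. \tag{9}$$

For fixed $x$, the vector $g(x)$ is standard Gaussian and $D\Psi(x)$ has rank at most $m\le d$. By (2) and (8), each of the bounds $\|g(x)\|\le3\sqrt d$ and $\|Dg(x)\|\le16q\sqrt{wd/m}$ fails with probability at most $e^{-2d}$. Let $\mathcal E$ be the event that both hold on all of $\Gamma$, so that $\mathbb P(\mathcal E^c)\le2e^{-d}$. On $\mathcal E$, (9) gives

$$\sup\|g\|\le6\sqrt d,\qquad \sup\|Dg\|\le L:=32q\sqrt{wd/m},\qquad g(\mathbb T)\subseteq\bigcup_{x\in\Gamma}B\big(g(x),12\eta\sqrt d\big). \tag{10}$$

**Step 4: Functional inequalities.** The map $g$ is invariant under translation by $2\pi a/Q$. For any smooth $f:\mathbb R^d\to\mathbb R$, so is $F=f\circ g$. The Fourier coefficients of $F$ therefore vanish outside $\Lambda$. On $\mathcal E$, Lemma 2 gives

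$$\operatorname{Var}_{\mu_G}(f)=\sum_{\xi\in\Lambda\setminus\{0\}}|\hat F(\xi)|^2\le\frac1s\,\mathbb E\|\nabla F(X)\|^2\le\frac{L^2}{s}\,\mathbb E_{\mu_G}\|\nabla f\|^2.$$

Thus $C_P(\mu_G)\le10240\,q^2d/m\lesssim\lambda$. By Lemma 1 and (10), $\mu_G$ also satisfies $T_2$ with constant $O(\sqrt{d\lambda})$.

The uniform law on $[0,2\pi]^m$ is a $\sqrt{2\pi}$-Lipschitz image of $\mathcal N(0,I_d)$, obtained by applying a multiple of the normal distribution function to $m$ coordinates. When $t\le\sqrt d$, the measure $\mu_G$ is therefore an $O(\sqrt{t\log(2t)})$-Lipschitz image of $\mathcal N(0,I_d)$.

For a small absolute constant $c$, choose

$$\sigma=c\lambda^{-1/2},\qquad \sigma=c(d\lambda)^{-1/4},\qquad\text{or}\qquad\sigma=c\big(t\log(2t)\big)^{-1/2},$$

according as $\mathcal G$ is $\mathcal G_{\rm PI}$, $\mathcal G_{T_2}$, or $\mathcal G_{\rm Lip}$. Let $\mu$ be the dilation of $\mu_G$ by $\sigma$, with $G$ conditioned on $\mathcal E$. Then $\mu\in\mathcal G$, and $R:=\sigma\sqrt d\asymp r(\mathcal G)$.

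Claims (a) and (b) are invariant under dilation, and conditioning on $\mathcal E$ changes any probability by at most $2e^{-d}$. We may therefore work with $\sigma=1$ and unconditioned $G$, and add this error at the end.

**Step 5: Proof of (a).** Write $Z_i=g(X_i)$, where the $X_i$ are independent and uniform. Let $\mathbf K$ and $\mathbf K_2$ be the Gram matrices of $(\Phi(X_i))_{i\le n'}$ and $(\Psi(X_i))_{i\le n'}$. The second is the entrywise square of the first.

Put $\theta=n^{-4}$. By (8) and Markov's inequality, the event $\mathcal H=\{\|\mathbf K-I\|_F\le\theta\}$ fails with probability at most $n^2/(N\theta^2)\le n^{-3}$. On $\mathcal H$, we also have $\|\mathbf K_2-I\|_F\le\theta$.

Given the $X_i$, the $d$ rows of the matrix $(Z_1,\dots,Z_{n'})$ are independent with law $\mathcal N(0,\mathbf K_2)$. On $\mathcal H$, their relative entropy from standard Gaussian rows is

$$\tfrac d2\big(\operatorname{tr}(\mathbf K_2-I)-\log\det\mathbf K_2\big)\le\tfrac d2\theta^2,$$

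because $u-\log(1+u)\le u^2$ for $|u|\le1/2$. By Pinsker's inequality, the total variation in (a) is at most $n^{-3}+\sqrt d\,\theta/2+2e^{-d}\le n^{-2}$.

**Step 6: Proof of (b).** Fix $X_1,\dots,X_{n'}$ for which $\mathcal H$ holds, and put $b=1/100$. Call $x\in\Gamma$ *near* if $\|\Psi(x)-\Psi(X_i)\|\le b$ for some $i=i(x)$. Otherwise, call it *far*.

By (2) and a union bound, outside an event of probability $e^{-d}$,

$$\|g(x)-Z_{i(x)}\|\le3b\sqrt d\quad\text{for every near }x. \tag{11}$$

If $x$ is far, then $K(x,X_i)^2=\langle\Psi(x),\Psi(X_i)\rangle\le1-b^2/2$ for all $i$. We also have $\sum_iK(x,X_i)^2\le\|\mathbf K\|\le1+\theta$. Let $P$ be the orthogonal projection onto the span of the $\Psi(X_i)$. Then

$$\|P\Psi(x)\|^2\le\|\mathbf K_2^{-1}\|\sum_iK(x,X_i)^4\le\frac{1+\theta}{1-\theta}\Big(1-\frac{b^2}2\Big)\le1-\frac{b^2}4.$$

This estimate is the reason for taking a tensor square in the definition of $\Psi$.

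The sample, and hence $Y$, depends on $G$ only through $GP$. The matrix $G(I-P)$ is independent of $GP$. Given $GP$ and $Y$, the vector $g(x)$ is therefore Gaussian with covariance $vI_d$ for some $v\ge b^2/4$. By (3),

$$\mathbb P\big(\|g(x)-Y\|\le13\eta\sqrt d\big)\le(26\sqrt e\,\eta/b)^d\le e^{-2d}.$$

So, outside another event of probability $e^{-d}$, no far grid point has its image within $13\eta\sqrt d$ of $Y$.

Suppose that $\mathcal E$ holds, that neither exceptional event occurs, and that $\operatorname{dist}(Y,g(\mathbb T))\le\eta\sqrt d$. By (10), some $x\in\Gamma$ satisfies $\|g(x)-Y\|\le13\eta\sqrt d$, and this $x$ must be near. Then (11) gives

$$\|Y-Z_{i(x)}\|\le(3b+13\eta)\sqrt d<\sqrt d/10.$$

The probability in (b) is therefore at most $n^{-3}+6e^{-d}\le n^{-2}$. ∎

### B.2 Proof of Theorem 2

In this proof and in Section B.4, $\mu$ is drawn as in Theorem 1. A lower bound on a probability averaged over $\mu$ then holds for some fixed $\mu$. Theorem 1(a) with $n'=2$, together with (3), gives

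$$\mathbb P(\|Z_1-Z_2\|\le2R/5)\le2n^{-2}. \tag{12}$$

Define $h(z)=\min\{\operatorname{dist}(z,M),\eta R\}$. This loss is 1-Lipschitz and has $\mathbb E_\mu h=0$. Apply Theorem 1(b) with $n'=0$ and $Y\sim\gamma_R$. By Markov's inequality,

$$\mathbb E_{\gamma_R}h\ge3\eta R/4\quad\text{with probability at least }1-4n^{-2}. \tag{13}$$

*Part 1.* Let $M'=M\setminus\bigcup_iB(Z_i,R/5)$ and $f=\min\{\operatorname{dist}(\cdot,M'),\eta R\}$. By (12), $\mathbb E\,\mu(M\setminus M')\le2/n$. Any point with $f<\eta R$ is within $\eta R$ of $M$ and farther than $R/10$ from every sample. Theorem 1(b), with $Y\sim\hat\mu$, thus gives $\mathbb E\,\hat\mu(f<\eta R)\le n^{-2}$. By Kantorovich duality,

$$\mathsf W_1(\hat\mu,\mu)\ge\eta R\big(1-\hat\mu(f<\eta R)-\mu(M\setminus M')\big).$$

By Markov's inequality, the right side is at least $\eta R/2$ with probability at least $1-6/n$.

*Part 2.* Let $\mathcal L$ consist of the constant $\ell_0=\eta R/2$ and all 1-Lipschitz $f:\mathbb R^d\to[0,\eta R]$ with $\mathbb E_{\gamma_R}f\ge3\eta R/4$. Under $\gamma_R\in\mathcal G$, any choice other than $\ell_0$ has excess risk at least $\eta R/4$. Under $\mu$, on the event in (13), choosing $\ell_0$ has excess risk $\eta R/2$. By Theorem 1(a), the probabilities of these two failures sum to at least $1-5n^{-2}$.

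*Part 3.* When the data come from $\gamma_R$, we have $\gamma_R\in\mathcal A$ with probability at least $0.99$. By Theorem 1(a), the same event has probability at least $0.99-n^{-2}$ when they come from $\mu$. Take $\mathcal L=\{h,\ell_0\}$. On this event and the one in (13), the rule selects $\ell_0$ and incurs excess risk $\eta R/2$. ∎

### B.3 Proof of Proposition 1

If $t<4$, return $\delta_{Z_1}$. Otherwise, subtract $Z_1$ from the remaining samples and condition on $Z_1$. With probability at least $0.997$, the translated law has mean of norm at most $20\sqrt d$. It then equals $T_\#\gamma$, where $\gamma=\mathcal N(0,I_d)$, the map $T$ is 1-Lipschitz, and $\|T\|_{L^2(\gamma)}\le21\sqrt d$.

Write $T=\sum_iT_i$ for the Hermite decomposition by degree. We have $\sum_ii\|T_i\|_{L^2}^2=\mathbb E_\gamma\|DT\|_F^2\le d$. Truncating at degree $j=\lfloor t/4\rfloor$ therefore costs at most $\sqrt{d/(j+1)}$ in $L^2$.

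Polynomial maps of degree at most $j$ form a space of dimension at most $d(d+1)^j$. Take a 1-net of its ball of radius $21\sqrt d$, and let $\mathcal M$ be the corresponding set of images of $\gamma$. Then

$$\log|\mathcal M|\le d(d+1)^j\log(63\sqrt d)\le d^{2j+2}\le n,$$

and some $\nu_0\in\mathcal M$ is within $\delta=\sqrt{d/(j+1)}+1$ of $T_\#\gamma$ in $\mathsf W_1$.

We now use a minimum-distance estimate in the manner of [20]. Let $\mathcal F$ contain one optimal Kantorovich potential for each pair in $\mathcal M$. By (5), the empirical means of all $f\in\mathcal F$ are accurate to $O(1)$ with probability at least $0.997$. Choose $\hat\nu\in\mathcal M$ to minimize its largest discrepancy from these means. Both $\hat\nu$ and $\nu_0$ have discrepancy at most $\delta+O(1)$, so $\mathsf W_1(\hat\nu,\nu_0)\le2\delta+O(1)$. Translating back gives error $O(\delta)=O(\sqrt{d/t})$. ∎

### B.4 Proof of Theorem 3

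**The losses.** Let $T=\lceil10^5/\varepsilon\rceil$, and let $\mathcal C$ be an $R/50$-net of $B(0,2R)$ with at most $201^d$ points. The family $\mathcal L$ consists of the loss $h$ from Section B.2, the constant $\ell_0=\varepsilon\eta R/20$, and the clustering losses

$$\ell_F(z)=\frac R{50}-\Big[\frac R5-\operatorname{dist}(z,F)\Big]_+,\qquad F\subseteq\mathcal C,\quad 1\le|F|\le T^2.$$

All are 1-Lipschitz, and $\log|\mathcal L|\lesssim d/\varepsilon^2$.

Let $\beta=\sup_z\mu(B(z,R/5))$. By (12), $\mathbb E\beta^2\le2n^{-2}$, so $\beta\le n^{-1/2}$ with probability at least $1-2/n$. Since $n\ge d/\varepsilon^4$ and $d$ is large, this implies $T^2\beta\le1/20$. In that case $\mathbb E_\mu\ell_F\ge R/100$ for all $F$, and every decision other than $h$ has excess risk at least $\varepsilon\eta R/20$. It remains to show that the rule rarely selects $h$.

**The data.** The adversary draws a uniform set $O\subset[n]$ of size $\lfloor\varepsilon n\rfloor$ and replaces those samples by independent draws from $\gamma_R$. Apply Theorem 1(a) conditionally on $O$. The joint law of $O$ and the observed data is within total variation $n^{-2}$ of the *reference law*, under which the data are i.i.d. from $\gamma_R$ and independent of $O$.

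By (2) and (3), with probability at least $1-2n^{-2}$, all observations lie in $B(0,2R)$ and the balls $B_i=B(\tilde Z_i,R/10)$ are disjoint. We work on this event and write $B_I=\bigcup_{i\in I}B_i$. The losses are bounded and continuous, so we may replace $\mathcal A$ by its countable dense family of selections. All choices below are then measurable.

**Case 1: Some $I$ with $|I|\le T^2$ has $\nu(B_I)\ge1/2$ for every $\nu\in\mathcal A$.** Round the points $\tilde Z_i$, $i\in I$, to obtain $F\subseteq\mathcal C$. On $B_I$ we have $\operatorname{dist}(\cdot,F)\le0.12R$. Hence

$$\sup_{\nu\in\mathcal A}\mathbb E_\nu\ell_F\le0.02R-0.04R<0.$$

Since $h\ge0$, the rule does not select $h$.

**Case 2: No such $I$ exists.** Set $I_0=\emptyset$. For $j=1,\dots,T$, choose $\nu_j\in\mathcal A$ with $\nu_j(B_{I_{j-1}})<1/2$, and put

$$I_j=I_{j-1}\cup\{i:\nu_j(B_i)>1/T\}.$$

These choices are possible because $|I_j|\le jT$. Let $\bar\nu$ be the average over $j$ of the restriction of $\nu_j$ to the complement of $B_{I_{j-1}}$. It has total mass at least $1/2$. Moreover, $\bar\nu(B_i)\le2/T$ for every $i$, since at most one of the restricted measures gives $B_i$ mass above $1/T$.

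Let $U=\bar\nu(\mathbb R^d\setminus B_{[n]\setminus O})$ be the mass outside the balls of the clean samples. Then

$$U=\bar\nu(\mathbb R^d\setminus B_{[n]})+\sum_{i\in O}\bar\nu(B_i).$$

Under the reference law, condition on the data and on the randomness of the rule. The indicators of $\{i\in O\}$ have means in $[\varepsilon/2,\varepsilon]$ and are negatively correlated. Thus $U$ has mean at least $\varepsilon/4$ and variance at most $2\varepsilon/T$. By Chebyshev's inequality, $U<\varepsilon/8$ has conditional probability at most $128/(\varepsilon T)<0.002$. Under the true law, the probability that Case 2 occurs with $U<\varepsilon/8$ is at most $0.002+n^{-2}$.

Let $V$ be the part of the mass $U$ that lies within $\eta R$ of $M$, and set $V=0$ outside Case 2. Given $O$, a draw $Y\sim T^{-1}\sum_j\nu_j$ is computed from the clean samples and independent randomness. Theorem 1(b) gives $\mathbb EV\le n^{-2}$. Hence $V\le\varepsilon/16$ outside an event of probability $16/(\varepsilon n^2)$.

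When $U\ge\varepsilon/8$ and $V\le\varepsilon/16$,

$$\sup_{\nu\in\mathcal A}\mathbb E_\nu h\ \ge\ \int h\,d\bar\nu\ \ge\ \eta R\,(U-V)\ \ge\ \frac{\varepsilon\eta R}{16}\ >\ \ell_0.$$

Again the rule does not select $h$. The exceptional probabilities sum to $0.002+O(1/n)<0.01$. ∎

### B.5 Proof of Proposition 2

In each part, it suffices to estimate all the risks $\mathbb E_\mu\ell$ to the stated accuracy and minimize the estimates. The infimum in $\mathsf W_1^\varepsilon$ is attained up to arbitrarily small slack, which we suppress.

*Part 1.* The $\varepsilon$-trimmed mean of a law on $\mathbb R$ is the average of its quantile function over $[\varepsilon,1-\varepsilon]$. Choose $\mu'$ with $\|\mu'-\hat\mu_n\|_{\rm TV}\le\varepsilon$ and $\mathsf W_1(\mu',\tilde\mu_n)\le\rho$. As observed in [1], the quantile formula for $\mathsf W_1$ shows that the trimmed means of $\ell_\#\mu'$ and $\ell_\#\tilde\mu_n$ differ by at most $\rho/(1-2\varepsilon)$.

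A change of $\varepsilon$ in total variation shifts quantile levels by at most $\varepsilon$. The trimmed mean of $\ell_\#\mu'$ therefore lies between the means obtained from $\ell_\#\hat\mu_n$ by deleting its top or its bottom $2\varepsilon$ of mass.

Apply (6) with $\alpha=\hat\mu_n$, $u=2\varepsilon$, and $\varphi=\ell-\mathbb E_\mu\ell$. The functions $\varphi$ and $[|\varphi|-A]_+$ are 1-Lipschitz. By (4) and (5), both of those means are within $O(\varepsilon\log\frac1\varepsilon+\Delta)$ of $\mathbb E_\mu\ell$, simultaneously for all $\ell\in\mathcal L$.

*Part 2.* Let $\bar z=\mathbb E_\mu Z$ and $E=5(300\sqrt d+\rho)$. With probability at least $1-1/300$, we have $\mathbb E_{\hat\mu_n}\|Z-\bar z\|\le300\sqrt d$. Markov's inequality then gives $\tilde\mu_n(B(\bar z,E))\ge4/5-\varepsilon>1/2$. Choose any $z_0$ with $\tilde\mu_n(B(z_0,E))>1/2$. The two balls intersect, so $\|z_0-\bar z\|\le2E$.

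Let $\Pi$ be the projection onto $B(z_0,E')$, where $E'=2E+\sqrt d+A$. Take $\mathcal A=\{\Pi_\#\tilde\mu_n\}$. Each function $\ell\circ\Pi$ is 1-Lipschitz with oscillation at most $2E'$, so

$$|\mathbb E_{\tilde\mu_n}[\ell\circ\Pi]-\mathbb E_{\hat\mu_n}[\ell\circ\Pi]|\le\rho+2\varepsilon E'.$$

Also, $|\ell(\Pi z)-\ell(z)|\le[\|z-\bar z\|-\sqrt d-A]_+$. Since $\mathbb E_\mu\|Z-\bar z\|\le\sqrt d$, (4) and Markov's inequality show that the empirical mean of this bound is $O(\varepsilon)$ with probability at least $0.997$. Applying (5) to $\mathcal L$ completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 1

A DRO rule on $\mathbb R^d$ induces one on $\mathbb R^k$: pad the data with zeros, form the ambiguity set, and project its members onto the first $k$ coordinates. Apply Theorem 3 to this rule in dimension $k$, where $\lambda\lesssim\log\log n$. Padding preserves the Poincaré inequality. Extending each loss to ignore the remaining coordinates preserves its Lipschitz constant, its risk, and its value in (1). ∎
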